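# Finite-Time Capacity to Within a Constant: A Log-Squared Correction to the Shannon–Hartley Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**—A signal limited to $W$ Hz, with mean power at most $P$ at every instant, is observed for $T$ seconds in additive white Gaussian noise. Zhu, Zhang, Wan and Dai noticed that a fixed stationary input can convey more information in a finite window than its Shannon rate predicts. We optimize over all inputs. For fixed signal-to-noise ratio $\rho$ and $n=2WT\to\infty$, the largest mutual information is
$$\tfrac n2\log(1+\rho)+a(\rho)\log^2n+b(\rho)\log n+O(1),$$
with explicit $a(\rho)>0$ and $b(\rho)$. Stationary inputs gain only $O(\log n)$ over the first term. We also prove two coding theorems, with the power at each instant averaged over the codebook. When a code may use many windows with freely chosen gaps, the largest mutual information is exactly the reliable rate per window. For a single window, an additional in-window energy limit $PT$ on each codeword, and a fixed error probability below $1/2$, we determine the largest code size up to a constant factor. Its logarithm has a third-order term of order $\log^2n$, in place of the discrete-time term $\frac12\log n$.

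**Index Terms**—Finite-time capacity, Exceed-Shannon, nonstationary signaling, Landau–Widom law, finite blocklength.

## I. Introduction

According to the Shannon–Hartley theorem [1], a channel of bandwidth $W$ with additive white Gaussian noise (AWGN) carries $C_{\rm sh}=W\log(1+\rho)$ nats per second at signal-to-noise ratio $\rho$. Its rigorous forms [2], [3, Ch. 8] rest on the fact that a window of length $T$ holds about $2WT$ signal dimensions. This count is accurate only to first order.

Zhu, Zhang, Wan and Dai [4] asked what replaces the formula when the receiver sees only $[0,T]$. For a stationary Gaussian input with exponential autocorrelation, at small power or in a short window, they proved that the mutual information exceeds $T$ times its long-run rate. They called this the Exceed-Shannon phenomenon. Their input is fixed, so its optimization was left open. Their sequel [5] also asks whether the finite-time mutual information can be achieved by coding.

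The closest other results treat different constraints. Under a total-energy constraint, the problem reduces to water-filling on the prolate eigenvalues. The Landau–Widom law [6] then gives a correction of order at most $\log WT$; see [7] for recent sharp eigenvalue and trace estimates. Finite-blocklength bounds and approximations are known for time-limited codewords [8] and for faster-than-Nyquist signaling [9]. For the discrete-time AWGN channel, the logarithm of the largest code size is known to within $O(1)$ [10], [11].

The transmitter of [4] has power $P$ at every instant, inside and outside the window. We keep this bound, impose the Shannon–Hartley band limit, and allow every input law. There is then a continuum of power constraints, and ordinary water-filling does not apply. The contributions are as follows.

- We determine the finite-time capacity to within $O(1)$ nats, for fixed $\rho$ and $WT\to\infty$ (**Theorem 1**). It exceeds $TC_{\rm sh}$ by an amount of order $\log^2WT$, which no stationary input attains.
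- We prove a pointwise Landau–Widom law that is uniform over a class of weighted spaces and has an integrable remainder (**Lemma 3**). It lets us meet all the power constraints at a bounded total cost.
- We prove coding theorems with the instantaneous power averaged over the codebook. The capacity is achievable over freely spaced windows (**Theorem 2**). For one window, with an in-window energy limit on each codeword and fixed error probability below $1/2$, we obtain an expansion as precise as that of [10], [11] (**Theorem 3**).

*Organization*: Section II sets up the problem and treats stationary inputs. Section III derives the capacity formula, Section IV gives the coding theorems, and Section V concludes. Proofs are in the appendices.

*Notations*: Logarithms are natural. The constants $c,C>0$ and those in $O(\cdot)$ and $\asymp$ may depend on $\rho$, on the error probability and on a test function, but not on $n$ or $t$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Functions also denote multiplication operators. $P_\pm$ are the projections of $\mathcal L^2(\mathbb R)$ onto positive and negative frequencies, and $H^2$ is the range of $P_+$. The Fourier transform is unitary, and $\Phi$ is the standard normal distribution function.

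## II. Formulation of the Finite-Time Capacity

Subsection II-A defines the capacity. Subsection II-B shows how much stationary inputs can gain.

### A. The Transmission Model

Let the noise have power spectral density $n_0/2$, and put
$$n=2WT,\qquad \rho=\frac{P}{n_0W},\qquad J=[0,n].$$
The number $n$ need not be an integer. After rescaling time and amplitude, the receiver observes $Y=X+Z$ on $J$. Here $Z$ is white noise of unit spectral density, independent of $X$. Thus $TC_{\rm sh}=\frac n2\log(1+\rho)$.

A waveform is *band-limited* if it extends to an entire function of exponential type at most $\pi$. A real random process $X$ is *admissible* if its paths are band-limited and
$$\mathbb E[X(t)^2]\le\rho\qquad\text{for all }t\in\mathbb R. \tag{1}$$
The *finite-time capacity* is
$$I^*(T)=\sup_{X\ \rm admissible}I(X;Y|_J).$$
Some constraint outside $J$ is needed. Band-limited functions are dense in $\mathcal L^2(J)$, so without one the band limit would have no effect.

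If $\Sigma$ is the operator on $\mathcal L^2(J)$ with kernel $\mathbb E[X(s)X(t)]$, then
$$I(X;Y|_J)\le\tfrac12\log\det(1+\Sigma), \tag{2}$$
with equality for centered Gaussian inputs [3], [4].

### B. Stationary Inputs

**Lemma 1 (Stationary inputs gain at most a logarithm).** Let $I_{\rm st}(T)$ be the supremum restricted to wide-sense stationary admissible inputs. Then $I_{\rm st}(T)>TC_{\rm sh}$ for every $T>0$, and $I_{\rm st}(T)\le TC_{\rm sh}+O(\log n)$ as $n\to\infty$.

*Proof:* See Appendix A.

This order is attained. By [6], the flat spectrum gains $\big(\frac{\log^2(1+\rho)}{4\pi^2}+o(1)\big)\log n$.

## III. A Finite-Time Shannon–Hartley Formula

Subsections III-A and III-B introduce weighted signal spaces and their local spectral law. Subsection III-C selects the weight, and Subsection III-D states the formula.

### A. The Weighted Signal Space

We attach a Lagrange multiplier $w(t)$ to each constraint in (1), as is done for per-antenna power constraints [12]. Following Bernstein–Szegő and de Branges [13], we take $1/w$ to be entire.

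Call $w=1/v$ *regular* if $v$ is band-limited and $v(t)/(1+t^2)$ lies between two positive numbers on $\mathbb R$. Let
$$\mathcal H=\{\sqrt w\,x\in\mathcal L^2(\mathbb R):\ x\text{ is complex-valued and band-limited}\}.$$

**Lemma 2 (Reproducing kernel).** For regular $w$, the space $\mathcal H$ is closed. Its orthogonal projection $\Pi$ has kernel
$$\Pi(s,t)=\frac{\sin(\phi(s)-\phi(t))}{\pi(s-t)},$$
where $\phi$ is smooth and real, and $e^{2{\rm i}\phi(t)-{\rm i}\pi t}$ has a bounded analytic extension to the upper half-plane. With $\ell=\log v$,
$$\Pi(t,t)=1+\tau(t),\qquad \tau(t)=\frac1{2\pi^2}\,{\rm p.v.}\!\int\frac{\ell(s)-\ell(t)}{(s-t)^2}\,{\rm d}s. \tag{3}$$

*Proof:* This is classical. A short proof is given in Appendix B.

Put $p_t=\Pi(\cdot,t)$, and write $K[t]=\langle Kp_t,p_t\rangle$ for an operator $K$ on $\mathcal H$. If $K$ is trace class, then $\operatorname{tr}K=\int K[t]\,{\rm d}t$. If $K$ is the second-moment operator of $\sqrt wX$, then (1) reads
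$$K[t]\le\rho w(t)\qquad\text{for all }t. \tag{4}$$
The window is represented by $G=\Pi 1_J\Pi$, which satisfies $0\le G\le1$.

### B. A Local Landau–Widom Law

Let $n\ge4$, and define
$$d(t)=\operatorname{dist}(t,\{0,n\}),\qquad r(t)=\min(d(t),n),$$
$$\nu(t)=\frac{n}{2\pi^2|t(t-n)|},\qquad \delta(t)=\frac1{\log^2(2+r(t))}.$$
Then $\nu\asymp r/d^2$. Direct integration gives
$$\int_{\Omega\cap\{d\ge2\}}\nu=\frac{\log n}{\pi^2}+O(1)\quad(\Omega=J\text{ or }J^c),\qquad \int_{\{d\ge2\}}\nu\delta=O(1). \tag{5}$$

**Lemma 3 (Local spectral law).** Let $f$ be continuous on $[0,1]$ and smooth on each closed interval of a finite partition. For $d(t)\ge2$ and $\chi=1_J(t)$,
$$f(G)[t]=f(\chi)\Pi(t,t)+\nu(t)\int_0^1\frac{f(g)-f(\chi)}{|g-\chi|}\,{\rm d}g+O\big(\nu(t)\delta(t)\big).$$
The implied constant depends only on $f$. In particular, it is the same for all regular weights.

*Proof:* See Appendix C.

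### C. The Choice of Weight

Put $\mu=\frac1{2(1+\rho)}$ and
$$F(g)=\max_{p\ge0}\left\{\tfrac12\log(1+gp)-\mu p\right\},\qquad g\ge0.$$
The maximizer is $k(g)=(1+\rho-1/g)_+$, and $F'(g)=\mu k(g)/g$. Define
$$\gamma=\frac1\rho\int_0^1\frac{k(g)}g\,{\rm d}g=\frac{(1+\rho)\log(1+\rho)-\rho}{\rho},$$
so that $F(1)=\mu\rho\gamma$. By Lemma 3, there is a constant $C_0$ such that every regular weight satisfies
$$\big|k(G)[t]-\rho\gamma\nu\big|\le C_0\rho\gamma\nu\delta\qquad(t\notin J,\ d\ge2). \tag{6}$$

Comparison with (4) suggests $w\approx\gamma\nu$ outside the window. We therefore set
$$v_0=1\ \text{ on }J,\qquad v_0=1+\frac1{\gamma\nu\,(1+(C_0+1)\delta)}\ \text{ on }J^c.$$
Fix a nonnegative Schwartz function $\eta$ with integral one and spectrum in $[-\pi,\pi]$. From now on, unless stated otherwise,
$$v=v_0*\eta,\qquad w=1/v.$$

**Lemma 4 (Properties of the weight).** This weight is regular, $w\le1$, $v\asymp v_0$, and $|\tau|+|\tau'|\le C$. For $d\ge2$,
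$$w=1+O(d^{-3})\ \text{ on }J,\qquad w=\gamma\nu\big(1+(C_0+1)\delta+O(1/d)\big)\ \text{ on }J^c. \tag{7}$$
On $J\cap\{d\ge2\}$ we have $\tau=\tau_0+O(d^{-2})$, where $|\tau_0|\le Cd^{-3/4}$ and $|\tau_0'|\le Cd^{-7/4}$. Finally,
$$N:=\operatorname{tr}G=n+\frac{\log^2n}{2\pi^2}+\frac{\log(2\pi^2/\gamma)}{\pi^2}\log n+O(1). \tag{8}$$

*Proof:* See Appendix D.

Integrate Lemma 3 in $t$ using (5), and then integrate by parts in $g$. For $f$ as in that lemma with $f(0)=0$, this gives
$$\operatorname{tr}f(G)=f(1)N+\frac{\log n}{\pi^2}\int_0^1f'(g)\log\frac{1-g}g\,{\rm d}g+O(1). \tag{9}$$

### D. The Capacity Formula

**Theorem 1 (Finite-time capacity).** Fix $\rho>0$. As $n=2WT\to\infty$,
$$I^*(T)=\frac n2\log(1+\rho)+a(\rho)\log^2n+b(\rho)\log n+O(1), \tag{10}$$
where
$$a(\rho)=\frac1{4\pi^2}\left(\log(1+\rho)-\frac\rho{1+\rho}\right)>0,$$
$$b(\rho)=\frac1{2\pi^2(1+\rho)}\int_0^\rho\frac{\rho-y}{1+y}\,\log\frac{2\pi^2e\,y}{\gamma}\,{\rm d}y.$$
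The capacity is attained to within $O(1)$ by a Gaussian input of rank $O(n)$ that satisfies (1) with equality at every instant.

*Proof:* See Appendix E.

*Remark 1:* This input obeys the same band limit and has the same constant power as the flat stationary input. By Lemma 1, it is nonstationary for large $n$.

*Remark 2:* Equation (8) explains the leading gain. The power available outside the window supports about $\frac1{2\pi^2}\log^2n$ additional dimensions inside it. Each is worth $F(1)$ nats after its energy is paid for.

## IV. Achievability of the Finite-Time Capacity

Subsections IV-A and IV-B treat coding over many windows and over one window. Subsection IV-C compares the results with the classical theory.

A *codebook* consists of $M$ equally likely real band-limited waveforms with
$$\frac1M\sum_{i=1}^Mx^{(i)}(t)^2\le\rho\qquad\text{for all }t\in\mathbb R. \tag{11}$$
Error probabilities are averaged over the messages.

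### A. Coding Over Many Windows

Let the receiver observe $m$ disjoint windows of duration $T$, whose positions are chosen together with the code. A rate $R$ is *achievable* if there are such codes with $M\ge e^{mR}$ and error probability tending to zero as $m\to\infty$.

**Theorem 2 (Reliable rate per window).** For all $T,W,\rho>0$, the supremum of the achievable rates equals $I^*(T)$. In particular, it is strictly greater than $TC_{\rm sh}$.

*Proof:* See Appendix F.

### B. Coding Within One Window

Now add the usual energy limit on each codeword:
$$\int_Jx^{(i)}(t)^2\,{\rm d}t\le\rho n\qquad\text{for all }i. \tag{12}$$
Let $M^*(T,\varepsilon)$ be the largest size of a codebook that satisfies (11) and (12) and can be decoded from $Y|_J$ with error probability at most $\varepsilon$.

**Theorem 3 (Largest code size).** Fix $\rho>0$ and $0<\varepsilon<1/2$. Put $V=\frac{\rho(\rho+2)}{2(1+\rho)^2}$ and $q_\varepsilon=\Phi^{-1}(1-\varepsilon)$. As $n\to\infty$,
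$$\log M^*=\frac n2\log(1+\rho)-q_\varepsilon\sqrt{nV}+a(\rho)\log^2n+\left(b(\rho)+\tfrac12\right)\log n+O(1).$$

*Proof:* See Appendix G.

### C. Further Discussions

**Comparison with the sampled channel.** The discrete-time channel with $\lfloor n\rfloor$ uses has the expansion of Theorem 3 with $a=b=0$ [10], [11]. The waveform channel therefore carries more messages by a factor of order $n^{a\log n+b}$, which grows faster than any power of $n$.

**Compatibility with the Shannon–Hartley theorem.** The gain in Theorem 2 is measured per second of observation, while the transmitter also radiates during the gaps. In a single long window with fixed $\varepsilon<1/2$, the $\sqrt n$ term outweighs the gain, so $\log M^*<TC_{\rm sh}$. Finally, (10) gives $I^*(T)/T\to C_{\rm sh}$.

## V. Conclusions

For the band-limited AWGN channel with mean power bounded at every instant, we found the finite-time capacity to within a constant at each fixed signal-to-noise ratio. The largest Exceed-Shannon gain has order $\log^2WT$, requires nonstationary signals, and appears in both coding theorems. The constant term, uniformity in $\rho$, and the dependence of Theorem 2 on the gap lengths remain open.

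## Appendix A: Proof of Lemma 1

The flat-spectrum Gaussian input has Mercer eigenvalues $\rho\lambda_j$, with $0<\lambda_j<1$ and $\sum\lambda_j=n$. Since $\log(1+\rho\lambda_j)>\lambda_j\log(1+\rho)$, the first claim follows.

For the second, put $L=8(1+\rho)$ and $\Delta(\omega)=\pi+L/n-|\omega|$. Define
$$\alpha(\omega)=\frac1{1+\rho}\left(1-\frac L{2(L+n\Delta)}\right)\quad\text{if }\Delta>0,$$
and $\alpha=1$ otherwise. Let $A$ be the compression to $\mathcal L^2(J)$ of the Fourier multiplier $\alpha$, and let $\psi(y)=y-1-\log y$. Applying $\log\det B\le\operatorname{tr}(B-1)$ to $B=A^{1/2}(1+\Sigma)A^{1/2}$ gives
$$\log\det(1+\Sigma)\le\operatorname{tr}(A\Sigma)+\operatorname{tr}\psi(A).$$
Jensen's inequality, applied to each eigenfunction of $A$, gives
$$\operatorname{tr}\psi(A)\le\frac n{2\pi}\int\psi(\alpha)\,{\rm d}\omega=n\,\psi\Big(\frac1{1+\rho}\Big)+O(\log n).$$

The input's spectral measure $S_X$ lies in $[-\pi,\pi]$ and has mass at most $\rho$. We have $\operatorname{tr}(A\Sigma)=n\int(\mathcal F*\alpha)\,{\rm d}S_X$, where $\mathcal F(\omega)=2\sin^2(n\omega/2)/(\pi n\omega^2)$ is the Fejér kernel. For $|\omega|\le\pi$, splitting the convolution at distance $\Delta(\omega)\ge L/n$ gives
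$$\mathcal F*\alpha\le\frac1{1+\rho}\Big(1-\frac L{6n\Delta}\Big)+\frac4{\pi n\Delta}\le\frac1{1+\rho}.$$
Thus $\operatorname{tr}(A\Sigma)\le n\rho/(1+\rho)$. Adding the two bounds and using (2) proves the claim. ∎

## Appendix B: Proof of Lemma 2

Let $h_0$ be an outer function in the upper half-plane with $|h_0|^2=v/(1+t^2)$ on $\mathbb R$. Both $h_0$ and $1/h_0$ are bounded. Write
$$h=(t+{\rm i})h_0=\sqrt v\,e^{-{\rm i}\theta},\qquad \phi=\pi t+\theta,\qquad U=e^{{\rm i}\phi}.$$
Then $U^2e^{-{\rm i}\pi t}=e^{{\rm i}\pi t}v/h^2$, which is bounded in the upper half-plane by the Phragmén–Lindelöf principle. In particular, $UH^2\subset\bar UH^2$.

By the Paley–Wiener theorem, a function $x$ with $x/(t+{\rm i})\in\mathcal L^2$ is band-limited exactly when both $e^{{\rm i}\pi t}x/(t+{\rm i})$ and $e^{{\rm i}\pi t}\bar x/(t+{\rm i})$ belong to $H^2$. Since $U\sqrt w=e^{{\rm i}\pi t}/h$, we obtain $\mathcal H=\bar UH^2\ominus UH^2$. Hence
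$$\Pi=\bar UP_+U-UP_+\bar U. \tag{13}$$
The kernel of $P_+$ is ${\rm i}/(2\pi(s-t+{\rm i}0))$, which gives the stated kernel and $\Pi(t,t)=\phi'(t)/\pi$. Finally, $-\theta$ is a conjugate function of $\ell/2$. Differentiating it gives (3). ∎

## Appendix C: Proof of Lemma 3

As in [6], we compute moments by reduction to a half-line operator.

Let $\Omega$ be whichever of $J,J^c$ does not contain $t$. Put $\Gamma=1_\Omega\Pi1_\Omega$ and $z=1_\Omega p_t$. Write $f(g)=f(\chi)+|g-\chi|\,q(|g-\chi|)$, where $q$ is continuous and piecewise smooth. Since $|G-\chi|=\Pi1_\Omega\Pi$ on $\mathcal H$,
$$f(G)[t]=f(\chi)\Pi(t,t)+\langle q(\Gamma)z,z\rangle.$$
It remains to show that the last term is $\nu\int_0^1q+O(\nu\delta)$.

*Step 1: Separating the band edges.* Let $U=e^{{\rm i}\phi}$, $H=1_\Omega P_-1_\Omega$ and $u(s)=1_\Omega(s)/(s-t)$. Then
$$z=\frac{\overline{U(t)}\,Uu-U(t)\,\bar Uu}{2\pi{\rm i}},\qquad\|u\|^2=2\pi^2\nu.$$
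Define $|y|_*^2=\int|\omega|^{1/2}|\hat y(\omega)|^2{\rm d}\omega$. The total variation of $u$ is at most $4/d$, so $|\hat u(\omega)|\le C/(d|\omega|)$. Splitting the integral at $|\omega|=1/r$ gives
$$|u|_*^2\le r^{-1/2}\big(\|u\|^2+Cr/d^2\big)\le Cr^{-1/2}\|u\|^2.$$
The Hilbert transform is bounded on $\mathcal L^2(|\omega|^{1/2}{\rm d}\omega)$ [14]. Multiplication by the indicator of a half-line is therefore bounded for $|\cdot|_*$. It follows that $|Hy|_*\le C|y|_*$ with an absolute constant.

By Lemma 2, multiplication by $U^2$ maps functions with spectrum in $[\lambda,\infty)$ to functions with spectrum in $[\lambda+\pi,\infty)$. Splitting $y$ at frequency $-\pi/2$ gives
$$\|P_-U^2y\|\le|y|_*,\qquad|\langle U^2y,y'\rangle|\le|y|_*\|y'\|+\|y\|\,|y'|_*. \tag{14}$$
For $y\in\mathcal L^2(\Omega)$, equation (13) gives $\Gamma Uy=UHy-1_\Omega\bar UP_-U^2y$. By induction,
$$\|\Gamma^jUu-UH^ju\|\le C^jr^{-1/4}\|u\|.$$
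Complex conjugation gives the corresponding estimate for $\bar Uu$. The cross terms in $\langle\Gamma^jz,z\rangle$ are bounded by (14). Thus
$$\langle\Gamma^jz,z\rangle=\frac{\langle H^ju,u\rangle}{2\pi^2}+O(C^jr^{-1/4}\nu),$$
with absolute constants.

*Step 2: The half-line.* An orientation-preserving real Möbius change of variable acts unitarily on $\mathcal L^2$ and commutes with $P_\pm$. It maps $1/(s-t)$ to a multiple of the same kind of function with the transformed pole. To compute $\langle H^ju,u\rangle/\|u\|^2$, we may therefore take $\Omega=(0,\infty)$ and $t=-1$.

The Mellin transform, with a suitable sign convention, turns $H$ into multiplication by $\frac12(1+\tanh\pi y)$. It turns $u$ into $\sqrt{\pi/2}\,\operatorname{sech}\pi y$. The square of the second function is the derivative of the first, so the spectral measure is uniform on $[0,1]$. Consequently,
$$\langle\Gamma^jz,z\rangle=\nu\Big(\frac1{j+1}+O(C^jr^{-1/4})\Big). \tag{15}$$

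*Step 3: Approximation.* We use Freud's one-sided approximation theorem [15]. If $q$ is absolutely continuous and $q'$ has bounded variation, it gives polynomials $q_-\le q\le q_+$ on $[0,1]$, of degree at most $m$, with $\int_0^1(q_+-q_-)=O(m^{-2})$.

These polynomials are bounded in $\mathcal L^1$. Expansion in Legendre polynomials shows that the absolute values of their coefficients sum to $O(C^m)$. By (15) and positivity of the spectral measure,
$$\nu^{-1}\langle q(\Gamma)z,z\rangle=\int_0^1q+O\big(m^{-2}+C^mr^{-1/4}\big).$$
Taking $m=\lceil c\log r\rceil$ with $c$ small makes the error $O(\delta)$. ∎

## Appendix D: Proof of Lemma 4

On $J^c$ we have $v_0\asymp1+d+d^2/n$. The function $v_0$ is locally Lipschitz on $\mathbb R$, with $|(\log v_0)'|\le C/(1+d)$. Hence
$$|\log v_0(s)-\log v_0(t)|\le C\log(2+|s-t|).$$
The rapid decay of $\eta$ and its derivatives now gives three facts:

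- $v\asymp v_0$ and $|v^{(j)}|\le Cv$ for $j\le3$.
- On $J$, the function $v-1$ and its first two derivatives are $O((1+d)^{-3})$.
- On $J^c$, we have $v=v_0(1+O(1/(1+d)))$.

Also $v\ge1$, and $v$ is band-limited. This proves regularity and (7). The first three derivatives of $\ell$ are bounded, and $|\ell(s)-\ell(t)|\le C\log(2+|s-t|)$. By (3), $\tau$ and $\tau'$ are bounded.

For $t\in J$ with $d\ge2$, put
$$\tau_0(t)=\frac1{2\pi^2}\int_{J^c}\frac{\ell(s)}{(s-t)^2}\,{\rm d}s.$$
In (3), the range $|s-t|<d/2$ contributes $O(d^{-2})$, because $\ell''=O(d^{-3})$ there. The remaining terms involving $\ell|_J$ are also $O(d^{-2})$, because $\int_J\ell=O(1)$ and $\ell(t)=O(d^{-3})$. So $\tau=\tau_0+O(d^{-2})$.

Since $0\le\ell\le C\log(2+d)$, we get $0\le\tau_0\le C(\log d)/d$ and $|\tau_0'|\le2\tau_0/d$. These imply the stated bounds.

For $s\notin J$ with $d(s)\ge2$,
$$\frac1{2\pi^2}\int_2^{n-2}\frac{{\rm d}t}{(s-t)^2}=\nu(s)+O(d(s)^{-2}),\qquad \ell(s)=-\log(\gamma\nu(s))+O(\delta(s)).$$
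Use Fubini's theorem, (5), and the substitution $d=ne^y$. Up to $O(1)$, the quantity $N-n=\int_J\tau$ equals
$$-\int_{J^c\cap\{d\ge2\}}\nu\log(\gamma\nu)=\frac1{\pi^2}\int_{\log(2/n)}^\infty\frac{\log(2\pi^2n/\gamma)+y+\log(1+e^y)}{1+e^y}\,{\rm d}y.$$
The last integral is $\log(2\pi^2n/\gamma)\log(n/2)-\frac12\log^2(n/2)+O(1)$. This gives (8). ∎

## Appendix E: Proof of Theorem 1

We show that $I^*=D+O(1)$, where
$$D=\operatorname{tr}F(G)+\mu\rho\int w.$$

*Step 1: The value of $D$.* By (5) and (7), $\int w=n+\gamma\pi^{-2}\log n+O(1)$. The substitution $y=(1-g)/g$ gives
$$\int_0^1F'(g)\log\frac{1-g}g\,{\rm d}g=\mu\int_0^\rho\frac{\rho-y}{1+y}\log y\,{\rm d}y,\qquad F(1)=\mu\int_0^\rho\frac{\rho-y}{1+y}\,{\rm d}y.$$
Also $F(1)=\mu\rho\gamma$ and $F(1)+\mu\rho=\frac12\log(1+\rho)$. By (8) and (9), $D$ equals the right side of (10).

*Step 2: Upper bound.* Let $G_v=\Pi1_Jv\Pi$, with eigenvalues $g_j>0$ and a real orthonormal eigenbasis. We have $G_v\ge G$ and
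$$\operatorname{tr}(G_v-G)=\int_J(v-1)(1+\tau)=O(1).$$
Since $F$ is Lipschitz, monotonicity of the ordered eigenvalues gives $\operatorname{tr}F(G_v)=\operatorname{tr}F(G)+O(1)$.

If $X$ is admissible, then $\sqrt wX\in\mathcal H$ almost surely. Its coordinates $\alpha_j$ in this basis satisfy $\sum\mathbb E\alpha_j^2\le\rho\int w$. The observation is equivalent to
$$Y_j=\sqrt{g_j}\,\alpha_j+Z_j, \tag{16}$$
with independent standard normal $Z_j$. By the definition of $F$,
$$I(X;Y|_J)\le\sum_j\tfrac12\log(1+g_j\mathbb E\alpha_j^2)\le\operatorname{tr}F(G_v)+\mu\rho\int w=D+O(1).$$

*Step 3: Meeting the constraints away from the endpoints.* Start from the water-filling operator $K_0=k(G)$. Its norm is at most $\rho$ and its rank is at most $(1+\rho)N$. By Lemmas 3 and 4, there is a constant $\sigma$ such that
$$K_0[t]=\rho(1+\tau_0+\sigma\nu)+O(\nu\delta)\qquad(t\in J,\ d\ge2). \tag{17}$$

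We remove the excess with a taper. Choose $C_1$ so that the error in (17) is at most $(C_1-1)\rho\nu\delta$ in absolute value. Put
$$\beta=\min\{1,(d-2)_+\}\,(\tau_0+\sigma\nu+C_1\nu\delta)\ \text{ on }J,\qquad\beta=0\ \text{ on }J^c.$$
Then $|\beta|\le C(1+d)^{-3/4}$ and $|\beta'|\le C(1+d)^{-7/4}$. Define
$$B=\tfrac12\Pi\beta\Pi,\qquad K_1=(1-B)K_0(1-B).$$
We have $\|B\|_2^2\le\int\beta^2(1+\tau)=O(1)$.

For $d(t)\ge3$, let $y_t=(\beta-\beta(t))p_t$, so that
$$(1-B)p_t=\big(1-\tfrac12\beta(t)\big)p_t-\tfrac12\Pi y_t.$$
Use $|p_t(s)|\le C/(1+|s-t|)$ and split the integrals at $|s-t|=d/2$. This gives
$$\|y_t\|^2\le C\Big(d^{-5/2}+d^{-2}\!\int\beta^2\Big)\le Cd^{-2},$$
$$|\langle y_t,p_t\rangle|\le Cd^{-7/4}\log d+Cd^{-1/2}\|y_t\|\le Cd^{-3/2}.$$

Let $t\in J$. Lemma 3 with $f=(k-\rho)^2$ gives $\|(K_0-\rho)p_t\|^2=O(1/d)$. Hence $\langle K_0p_t,y_t\rangle=O(d^{-3/2})$, and
$$K_1[t]=\big(1-\tfrac12\beta\big)^2K_0[t]+O(d^{-3/2})=K_0[t]-\rho\beta+O(d^{-3/2}).$$

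Let $t\notin J$. Then $\beta(t)=0$, so $|K_1[t]^{1/2}-K_0[t]^{1/2}|\le C/d$. Since $K_0[t]=O(\nu)$ and $\nu\asymp r/d^2$,
$$K_1[t]=K_0[t]+O(\nu r^{-1/2}).$$

Now use (6), (7) and (17). In both cases $\rho w-K_1[t]$ lies between $c\nu\delta$ and $C\nu\delta$, up to an error $O(\nu r^{-1/2})$. There is therefore a constant $d_0$ such that, for large $n$,
$$0\le\rho w(t)-K_1[t]\le C\nu\delta\qquad(d\ge d_0). \tag{18}$$

*Step 4: The endpoints.* On $\{d<d_0\}$ we have $w\ge c$. Since $\phi'$ and $\phi''$ are bounded, the kernel formula gives $\|p_t-p_s\|^2\le C|t-s|$. Choose $O(1)$ points $t_i$ so that each $t$ with $d<d_0$ satisfies $\|K_1\|\,\|p_t-p_{t_i}\|^2\le\rho w(t)$ for some $i$.

Let $Q$ be the projection onto the orthogonal complement of the vectors $K_1^{1/2}p_{t_i}$, and put $K_2=K_1^{1/2}QK_1^{1/2}$. Then $0\le K_2\le K_1$ and $\|K_1-K_2\|_1=O(1)$. For $d<d_0$,
$$K_2[t]=\|QK_1^{1/2}(p_t-p_{t_i})\|^2\le\rho w(t).$$
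Together with (18) and (5), this proves
$$K_2[t]\le\rho w(t)\ \text{ for all }t,\qquad\int\big(\rho w(t)-K_2[t]\big)\,{\rm d}t=O(1). \tag{19}$$

*Step 5: The cost of the corrections.* For $K\ge0$ of finite rank, put
$$\Psi(K)=\tfrac12\log\det(1+G^{1/2}KG^{1/2})-\mu\operatorname{tr}K.$$
Then $\Psi(K_0)=\operatorname{tr}F(G)$. The gradient at $K_0$ is $\Lambda=\frac12G(1+GK_0)^{-1}-\mu$. By the definition of $k$, we have $\Lambda K_0=K_0\Lambda=0$. The increment
$$\Delta=K_2-K_0=-BK_0-K_0B+BK_0B-(K_1-K_2)$$
therefore satisfies $\operatorname{tr}(\Lambda\Delta)=O(1)$ and $\|\Delta\|_2=O(1)$.

Along the segment from $K_0$ to $K_2$, the second derivative of $\Psi$ is at least $-\frac12\|\Delta\|_2^2$. Hence $\Psi(K_2)\ge\operatorname{tr}F(G)-O(1)$.

All these operators are real. Let $X$ be the real centered Gaussian process for which $\sqrt wX$ has covariance $K_2$. It has rank $O(n)$ and is admissible by (19). By (2), $G_v\ge G$ and (19),
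$$I(X;Y|_J)\ge\Psi(K_2)+\mu\operatorname{tr}K_2\ge D-O(1).$$
This proves (10).

*Step 6: Constant power.* The function $\rho-\mathbb E[X(t)^2]$ is entire of type at most $2\pi$, and it is bounded and nonnegative on $\mathbb R$. By Akhiezer's factorization theorem [16, Sec. 7.5], such a function equals $|f(t)|^2$ for a band-limited $f$. Add $\xi\operatorname{Re}f+\xi'\operatorname{Im}f$ to $X$, with new independent standard normal $\xi,\xi'$. This gives equality in (1) and does not decrease the determinant in (2). ∎

## Appendix F: Proof of Theorem 2

Every translate of a uniformly chosen codeword is admissible. The noises in disjoint windows are independent, so the total mutual information is at most $mI^*$. Fano's inequality gives the converse.

Let $0<R<I^*$, and take an admissible input with mutual information above $R$. Its second-moment operator for the regular weight $1/(1+t^2)$ is trace class. Truncate the spectral expansion of this operator and reduce it slightly. By (2) and continuity of the determinant, we obtain a finite Gaussian sum $\sum_l\xi_l\psi_l$ with mutual information above $R$. Here the $\xi_l$ are independent standard normal variables, the $\psi_l$ are band-limited, and $\sum_l\psi_l^2\le\rho'<\rho$.

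Use Gaussian random coding over $m$ uses of this finite-dimensional channel, with $M=\lceil e^{mR}\rceil$. The expected error probability tends to zero. By Chebyshev's inequality, with probability $1-O(m/M)$, the empirical second-moment matrix of the coefficients is at most $\rho/\rho'$ times the identity in every position. We thus obtain codes with vanishing error whose bounded waveforms $x^{(i,j)}$, $1\le j\le m$, satisfy (11) for each $j$.

Fix such a code. For large $L$, set
$$x^{(i)}(t)=\sum_{j=1}^m\operatorname{sinc}^2(t/L-j)\;x^{(i,j)}\big((1-2/L)(t-jL)\big),$$
where $\operatorname{sinc}y=\sin(\pi y)/(\pi y)$. Each term has type at most $2\pi/L+\pi(1-2/L)=\pi$. Since $\sum_{j\in\mathbb Z}\operatorname{sinc}^2(y-j)=1$, convexity gives (11).

As $L\to\infty$, $x^{(i)}(jL+\cdot)\to x^{(i,j)}$ uniformly on $J$. With the windows $jL+J$ and the same decoder, the error probability converges to that of the fixed code. So $R$ is achievable. The strict inequality follows from Lemma 1. ∎

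## Appendix G: Proof of Theorem 3

We follow the threshold converse and random-coding union bound of [10], with the kind of refinement used in [11]. By Theorem 1, the claim is
$$\log M^*=I^*-q_\varepsilon\sqrt{nV}+\tfrac12\log n+O(1).$$

In orthonormal coordinates the channel is $Y_j=x_j+Z_j$. Given $\kappa_j\ge0$, finitely many of them nonzero, let $\imath(x,Y)$ be the log-likelihood ratio of the output law against $\prod_j\mathcal N(0,1+\kappa_j)$. Given $x$, its mean and variance are
$$\mathsf m=\frac12\sum_j\Big[\log(1+\kappa_j)+\frac{x_j^2-\kappa_j}{1+\kappa_j}\Big],\qquad \mathsf s^2=\sum_j\frac{\kappa_j^2/2+x_j^2}{(1+\kappa_j)^2}. \tag{20}$$

Chatterjee's inequality [17, Thm. 2.2] applies to a smooth function $f$ of a standard Gaussian vector. It bounds the total variation distance from the normal law with the same mean and variance by $2\sqrt5\,(\mathbb E\|\nabla f\|^4\,\mathbb E\|\nabla^2f\|^4)^{1/4}/\operatorname{Var}f$.

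After the terms with $\kappa_j=0$ are merged, $\imath$ is a quadratic polynomial in finitely many Gaussian variables. Its Hessian has norm at most one, and $\mathbb E\|\nabla\imath\|^4\le12\mathsf s^4$. Hence, for all $\theta$,
$$\big|\Pr[\imath\le\theta\mid x]-\Phi((\theta-\mathsf m)/\mathsf s)\big|\le C/\mathsf s. \tag{21}$$

### 1) Converse

Use the coordinates (16), so that $x_j=\sqrt{g_j}\alpha_j$, and take $\kappa_j=g_jk(g_j)$. Then $1+\kappa_j\ge(1+\rho)g_j$, with equality when $\kappa_j>0$. For a codeword, put
$$E=(1+\rho)\sum_j\frac{x_j^2}{1+\kappa_j},\qquad\zeta=\int_{J^c}x^2w.$$
By (12) and $w\le1$, we have $E\le\sum\alpha_j^2\le\rho n+\zeta$. By (11), the codebook average of $\zeta$ is at most $\zeta_0:=\rho\int_{J^c}w=O(\log n)$.

Put $D'=\operatorname{tr}F(G_v)+\mu(\rho n+\zeta_0)=I^*+O(1)$. Then (20) gives
$$\mathsf m=D'+\mu(E-\rho n-\zeta_0).$$
By (9) and $G_v\ge G$,
$$\sum_j\frac{\kappa_j^2}{(1+\kappa_j)^2}\ge\frac{n\rho^2}{(1+\rho)^2}-O(\log n).$$
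In particular $\mathsf s^2\ge cn$. Next use $(1+\kappa)^{-2}\ge2(1+\kappa)^{-1}(1+\rho)^{-1}-(1+\rho)^{-2}$ and $\sum x_j^2\le\rho n$. This gives
$$\mathsf s^2\ge nV-\frac{2(\rho n-E)}{(1+\rho)^2}-O(\log n).$$

Let $\theta=D'-q_\varepsilon\sqrt{nV}+L$, where $L>0$ is a constant. Then
$$\mathsf m-\theta\le u:=q_\varepsilon\sqrt{nV}-L+\mu(\zeta-\zeta_0).$$
Since $q_\varepsilon>0$, we have $u>0$ for every codeword when $n$ is large.

If $\mathsf m>\theta$, then $\rho n-E\le C\sqrt n$, so $\mathsf s^2\ge\mathsf s_0^2:=nV-C\sqrt n$ with $C$ independent of $L$. Whatever the sign of $\mathsf m-\theta$, it follows that $\Phi((\mathsf m-\theta)/\mathsf s)\le\Phi(u/\mathsf s_0)$.

Average over the codebook, using (21) and the concavity of $\Phi$ on $[0,\infty)$. For a sufficiently large constant $L$,
$$\Pr[\imath>\theta]\le\Phi\Big(\frac{q_\varepsilon\sqrt{nV}-L}{\mathsf s_0}\Big)+\frac C{\sqrt n}\le1-\varepsilon-\frac1{\sqrt n}.$$
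The decoding regions are disjoint, so $1-\varepsilon\le\Pr[\imath>\theta]+e^\theta/M$. Therefore $\log M\le\theta+\frac12\log n$.

### 2) Achievability

*Step 1: The input.* Take the Gaussian input with weighted covariance $(1-L/n)K_2$, where $L$ is a constant chosen in Step 5. By concavity, its mutual information is $I=I^*-O(1)$. Expand it as
$$X=\sum_j\sqrt{\kappa_j}\,\xi_j\psi_j,$$
with the $\psi_j$ band-limited and orthonormal on $J$. There are $O(n)$ terms, and $\kappa_j\le C$.

By (19), $S_0:=\sum\kappa_j$ lies in $[\rho n-O(1),\rho n]$. Hence at least $cn$ of the $\kappa_j$ exceed $c$. For large $n$, these counts and the bound on $\kappa_j$ do not depend on $L$.

Let $\Sigma$ be the covariance on $J$, and let $\Sigma_0=1_JK_01_J$. Since $\|K_2-K_0\|_2$ and $\|1_J(\sqrt v-1)\Pi\|_2$ are bounded, $\|\Sigma-\Sigma_0\|_2=O(1)$. Both operators have rank $O(n)$, so $\|\Sigma-\Sigma_0\|_1=O(\sqrt n)$. Equation (9) with $f=gk(\rho-gk)$ gives $\|\Sigma_0(\rho-\Sigma_0)\|_1=O(\log n)$. The numbers $e_j=\kappa_j|\kappa_j-\rho|$ therefore satisfy
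$$\sum e_j=O(\sqrt n),\qquad\sum e_j^2=O(\log n). \tag{22}$$

*Step 2: A thin shell.* Put $S=\sum\kappa_j\xi_j^2$. Draw the codewords independently, conditioned on $\mathcal E=\{S_0-1\le S\le S_0\}$. They satisfy (12).

Before conditioning, the characteristic function of $S-S_0$ has modulus between $e^{-Cn\omega^2}$ and $(1+c\omega^2)^{-cn}$. Its argument is $O(n|\omega|^3)$. By Fourier inversion, the density $p$ of $S-S_0$ satisfies
$$p(0)\asymp n^{-1/2},\qquad|p'(0)|+\sup|p''|\le Cn^{-3/2}.$$
Thus $p(y)=p(0)(1+O((1+y^2)/n))$ for all $y$, and $\Pr[\mathcal E]\asymp n^{-1/2}$.

Weighting the law by $\xi_j^2$ amounts to adding an independent $\kappa_j\chi_2^2$ variable to $S$. Hence
$$\big|\mathbb E[\xi_j^2\mid\mathcal E]-1\big|\le C_2/n, \tag{23}$$
with $C_2$ independent of $L$. The conditional mixed second moments vanish by symmetry.

*Step 3: The law of $\imath$.* Use these $\kappa_j$ in (20). On $\mathcal E$, equation (22) gives
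$$\mathsf m=I+O(1)+R_1,\qquad\mathsf s^2=nV+O(\sqrt n)+R_2,\qquad\mathsf s^2\ge cn.$$
Each $R_i$ has the form $\sum c_j(\xi_j^2-1)$ with $|c_j|\le Ce_j$. By (22) and (23), $\mathbb E[R_i\mid\mathcal E]=O(1)$, and
$$\mathbb E[R_i^2\mid\mathcal E]\le\big(\mathbb ER_i^4/\Pr[\mathcal E]\big)^{1/2}=O(n^{1/4}\log n).$$
In (21), replace $\mathsf s^2$ by $nV$, at a cost $O(|\mathsf s^2-nV|/n)$. Then expand $\Phi$ to first order in $R_1$, with a quadratic remainder. Uniformly in $y$, this gives
$$\Pr[\imath\le I+y\mid\mathcal E]=\Phi\big(y/\sqrt{nV}\big)+O(n^{-1/2}). \tag{24}$$

*Step 4: A competing codeword.* Call an output $y$ *good* if at least $c'n$ indices have $\kappa_j\ge c$ and $1\le|y_j|\le2$. For small $c'>0$, the probability of a bad output is exponentially small. This remains true after conditioning on $\mathcal E$.

Fix a good $y$, and weight the unconditioned law of $\xi$ by $e^{\imath(X,y)}$. This gives the Gaussian posterior. Under it, $\xi_j=m_j+\sigma_jZ_j'$ with independent standard normal $Z_j'$, where $m_j=\sqrt{\kappa_j}y_j/(1+\kappa_j)$ and $\sigma_j^2=1/(1+\kappa_j)$.

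Up to a constant, $\imath+S/2$ equals $\sum\sqrt{\kappa_j}y_j\xi_j$. Consider the posterior characteristic function of $(S,\imath+S/2)$ at $(\omega,\omega')$. Its $j$th factor has modulus
$$(1+4A_j^2)^{-1/4}\exp\Big(-\frac{B_j^2}{2(1+4A_j^2)}\Big)\le(1+4A_j^2+2B_j^2)^{-1/4},$$
where $A_j=\omega\kappa_j\sigma_j^2$ and $B_j=\sigma_j(2\omega\kappa_jm_j+\omega'\sqrt{\kappa_j}y_j)$.

For the $c'n$ indices above, $A_j^2+B_j^2\ge c(\omega^2+\omega'^2)$. Fourier inversion bounds the joint density by $C/n$. The same bound holds for $(S,\imath)$, since the change of variables has determinant one. An independent codeword $\bar X$ therefore satisfies
$$\Pr[\imath(\bar X,y)\ge\theta]=\frac{\mathbb E_{\rm post}\big[e^{-\imath}1_{\{\imath\ge\theta\}}1_{\mathcal E}\big]}{\Pr[\mathcal E]}\le\frac{Ce^{-\theta}}{\sqrt n}.$$

*Step 5: The code.* Decode by maximizing $\imath$, and put $\theta=\log(CM/\sqrt n)$. By the union bound and (24), the expected error probability is at most
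$$O(e^{-cn})+\int_0^\infty e^{-u}\Pr[\imath\le\theta+u\mid\mathcal E]\,{\rm d}u\le\Phi\Big(\frac{\theta-I}{\sqrt{nV}}\Big)+O(n^{-1/2}).$$
This is at most $\varepsilon-n^{-1/2}$ for some $M$ with
$$\log M=I^*-q_\varepsilon\sqrt{nV}+\tfrac12\log n-O(1).$$

Finally, $M$ is exponential in $n$, while the conditional fourth moments of $\xi$ are polynomially bounded. By (23) and Chebyshev's inequality, with probability at least $1-1/n$, the empirical second-moment matrix of $\xi$ is at most $1+(C_2+1)/n$ times the identity. With $L=C_2+1$, this event implies (11).

Conditioned on that event, the expected error probability is still below $\varepsilon$. A codebook with all the required properties therefore exists. ∎
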